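\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\title{From convex to degenerate minimizers:\\ sharp generalization estimates for NeurODEs and AutoencODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of NeurODEs and AutoencODEs is a mean-field optimal control problem with a Tikhonov parameter $\lambda$. Cipriani, Fornasier and Scagliotti bounded its generalization error by the square root of the Wasserstein distance between the sample and the data distribution, provided that the cost is locally strongly convex. We show that, for every compactly supported data distribution, convexity is unnecessary at generic values of $\lambda$. For analytic networks and all but countably many $\lambda$, the error is linear in the Wasserstein distance. For independent samples it is of order $N^{-1/2}$ in every dimension, and asymptotically Gaussian, however degenerate the Hessian is. The only condition on the minimizer is a strict form of the Pontryagin principle, which the earlier hypothesis implies. For control-affine networks and for networks of finite depth no condition is needed, and the estimate is global. Without analyticity, the square-root bound holds for almost every $\lambda$, again without convexity. Examples show that both rates are optimal and that exceptional values of $\lambda$ do occur.
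\end{abstract}

\section{Introduction}
Deep networks with residual connections are time discretizations of controlled differential equations, known as NeurODEs \cite{Chen}. In this description, a network is the flow $\Phi^\theta_T$ of $\dot x=\MF(t,x,\theta(t))$. Training it on a distribution $\mu_0$ of input-label pairs is the mean-field optimal control problem \cite{EHL,BCFH} of minimizing
\begin{equation}\label{eq:J}
J(\theta)=J_\ell(\theta)+\lambda\|\theta\|_2^2,\qquad J_\ell(\theta)=\int_{\R^{2d}}\ell\big(\Phi^\theta_T(x),y\big)\,d\mu_0(x,y),
\end{equation}
over $\theta\in L^2([0,T],\R^m)$. In practice one minimizes the functional $J^N$ in which $\mu_0$ is replaced by an empirical measure $\mu_0^N$, and the resulting network is judged by its risk $J_\ell$.

Cipriani, Fornasier and Scagliotti \cite{CFS} showed that fields which are discontinuous in time also describe architectures of varying width, called AutoencODEs. They studied \eqref{eq:J} for small $\lambda$, when $J$ need not be convex. Their estimate of the \textit{generalization error} \cite[Theorem 3.10]{CFS} compares a local minimizer $\theta^*$ of $J$ with local minimizers $\theta^N$ of $J^N$. If the $\theta^N$ lie in a ball around $\theta^*$ on which all the $J^N$ are $\eta$-strongly convex, then
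\begin{equation}\label{eq:old}
|J_\ell(\theta^N)-J_\ell(\theta^*)|\le C\Big(W_1(\mu_0^N,\mu_0)+\frac1{\sqrt\eta}\sqrt{W_1(\mu_0^N,\mu_0)}\Big).
\end{equation}
When the inputs have a density in $\R^d$, the right-hand side decays no faster than $N^{-1/(2d)}$. Moreover, the convexity hypothesis may fail at every global minimizer for all small $\lambda$, as we shall see in Section~\ref{sec:ex}.

The sharper estimates of this error that we know of also rest on nondegeneracy. It is enforced by a large $\lambda$ in \cite{BCFH}, and it is assumed in \cite{EHL}. For control-affine systems, Aronna, Machado and Sierra \cite{AMS} recently obtained the limit law of $\sqrt N(\theta^N-\theta^*)$ under second-order sufficient conditions. For a relaxed model with an entropic penalty, Daudin and Delarue \cite{DD} proved nondegeneracy for an open and dense set of data, which need not contain a given $\mu_0$. A second group of results needs no convexity, but concerns other quantities: the optimal value and the residual of the optimality conditions \cite{MM,AMS}, or the gap between training and test loss \cite{Marion,HR,HSW}. Their rates do not carry over to \eqref{eq:old}, because controls with nearly the same cost may split it differently between risk and penalty (see Proposition~\ref{prop:sharp}).

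\paragraph{From convex to degenerate minimizers.}
In this paper $\mu_0$ is arbitrary, and we discard only a negligible set of values of $\lambda$, the parameter that the user chooses. Doing so does not make the Hessian invertible (see \cite{BCL} and Section~\ref{sec:ex}), and the controls $\theta^N$ may converge with an arbitrarily small exponent. Nevertheless, their risk behaves as in the nondegenerate case.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, concerns analytic networks, among them the AutoencODEs of \cite{CFS}. For all but countably many $\lambda$, it gives
\[
|J_\ell(\theta^N)-J_\ell(\theta^*)|\le C\,W_1(\mu_0^N,\mu_0)
\]
and identifies the leading term of the error. For independent samples this yields the rate $N^{-1/2}$ and a central limit theorem. Strong convexity is replaced by the weaker requirement that the Pontryagin principle hold strictly at $\theta^*$, a pointwise condition in $\R^m$.
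\item For control-affine networks, and for analytic networks of any finite depth, this requirement disappears. The estimate then holds for all global minimizers, and a version of it holds for all approximate critical points in a bounded set (Theorem~\ref{thm:global}).
\item Without analyticity and without the strict Pontryagin principle, a bound of the form \eqref{eq:old} holds outside a set of values of $\lambda$ of measure at most $\eta$, with no convexity (Theorem~\ref{thm:ae}). In this generality the square root is optimal.
\end{itemize}

The main step is a gradient inequality with exponent one for the risk (Proposition~\ref{prop:ineq}). Its proof combines two classical tools. One is the finite-dimensional reduction behind the \L ojasiewicz--Simon inequality \cite{Simon}; that inequality was applied to the training dynamics of NeurODEs in \cite{Scag,Isobe}. The other is the generic validity of the strict Thom condition in analytic families \cite{Teissier,KP}. They meet because the derivative of $J$ with respect to $\lambda$ is exactly the penalty.

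Section~\ref{sec:model} introduces the model and the strict Pontryagin principle. Section~\ref{sec:mf} contains the gradient inequality and the generalization estimates, and ends with a comparison with the convex regime. Section~\ref{sec:ex} presents the examples. The estimates on the differential equations are proved in the Appendix.

\subsection*{Measure-theoretic preliminaries}
We fix a closed ball $B\subset\R^{2d}$, whose points are written $\xi=(x,y)$, and a measure $\mu_0$ in the set $\MP(B)$ of probability measures on $B$. Besides the $1$-Wasserstein distance $W_1$, we use
\[
\MD(\nu):=\sup\Big\{\int f\,d(\nu-\mu_0)\ :\ f\in C^{d+1}(\R^{2d}),\ \max_{0\le j\le d+1}\|\nabla^jf\|_\infty\le1\Big\},\qquad\nu\in\MP(B).
\]
Kantorovich duality gives $\MD(\nu)\le W_1(\nu,\mu_0)$. Each of these quantities tends to zero exactly when $\nu\to\mu_0$ weakly. If $f$ is bounded and holomorphic on the complex $\delta$-neighborhood of $B$, then Cauchy's estimates and a cutoff give
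\begin{equation}\label{eq:test}
\Big|\int f\,d(\nu-\mu_0)\Big|\le C_\delta\sup|f|\;\MD(\nu).
\end{equation}
By duality, this also holds for $f$ with values in a Banach space.

If $\mu_0^N$ is the empirical measure of $N$ independent samples from $\mu_0$, then for every $s>0$
\begin{equation}\label{eq:iid}
\mathbb P\Big(\MD(\mu_0^N)\le C\sqrt{(1+s)/N}\Big)\ge1-e^{-s}.
\end{equation}
Indeed, a cutoff gives $\MD(\nu)\le C\|\nu-\mu_0\|_{H^{-d-1}(\R^{2d})}$, and the Dirac masses are bounded in this Hilbert space by the Sobolev embedding. Hence $\mathbb E\|\mu_0^N-\mu_0\|^2_{H^{-d-1}}\le C/N$, and the bounded differences inequality yields \eqref{eq:iid}.

\section{Dynamical Model}\label{sec:model}
\subsection{Notation and basic facts}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2=L^2([0,T],\R^m)$ and $L^\infty=L^\infty([0,T],\R^m)$, and $\omega\in\R^m$ for a value of the control. Gradients and local minimizers always refer to $L^2$. The following hypotheses are those of \cite[Assumptions 1--3]{CFS}, with the growth bounds used there made explicit. They are in force throughout.

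\begin{assum}\label{ass:1}
The field $\MF:[0,T]\times\R^d\times\R^m\to\R^d$ is measurable in $t$, of class $C^1$ in $(x,\omega)$, and $|\MF(t,x,\omega)|\le L(1+|x|)(1+|\omega|)$. For each $R>0$ there is $L_R$ such that, for a.e.\ $t$, for $|x|,|x'|\le R$ and for all $\omega,\omega'$,
\begin{align*}
|\nabla_x\MF(t,x,\omega)|+|\nabla_\omega\MF(t,x,\omega)|&\le L_R(1+|\omega|),\\
|\nabla_x\MF(t,x,\omega)-\nabla_x\MF(t,x',\omega')|&\le L_R\big[(1+|\omega|^2)|x-x'|+(1+|\omega|+|\omega'|)|\omega-\omega'|\big],\\
|\nabla_\omega\MF(t,x,\omega)-\nabla_\omega\MF(t,x',\omega')|&\le L_R\big[(1+|\omega|)|x-x'|+|\omega-\omega'|\big].
\end{align*}
The loss $\ell:\R^{2d}\to[0,\infty)$ is of class $C^1$, and $\nabla_x\ell$ is locally Lipschitz.
\end{assum}

For $\nu\in\MP(B)$, let $J^\nu$ and $J_\ell^\nu$ be defined by \eqref{eq:J} with $\nu$ in place of $\mu_0$. The co-state $p^\theta_t(\xi)$ is the row vector that solves
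\[
\partial_tp^\theta_t(\xi)=-p^\theta_t(\xi)\,\nabla_x\MF\big(t,\Phi^\theta_t(x),\theta(t)\big),\qquad p^\theta_T(\xi)=\nabla_x\ell\big(\Phi^\theta_T(x),y\big).
\]
We regard $Z^\theta:=(\Phi^\theta,p^\theta)$ as an element of $C([0,T]\times B)$, and we define the Hamiltonian
\[
H^{\nu,\theta}_t(\omega):=h_t^{\nu,\theta}(\omega)+\lambda|\omega|^2,\qquad h^{\nu,\theta}_t(\omega):=\int p^\theta_t(\xi)\,\MF\big(t,\Phi^\theta_t(x),\omega\big)\,d\nu(\xi).
\]
By \cite[Lemma 3.4 and Proposition 3.5]{CFS}, $J^\nu$ is differentiable, its gradient is Lipschitz on bounded sets, and
\[
\nabla J^\nu(\theta)(t)=\nabla H_t^{\nu,\theta}(\theta(t))=\int\gamma(\xi,\theta)(t)\,d\nu(\xi)+2\lambda\theta(t),
\]
where $\gamma(\xi,\theta)(t):=\big[p^\theta_t(\xi)\,\nabla_\omega\MF(t,\Phi^\theta_t(x),\theta(t))\big]^\top$.

Let the controls range over a bounded subset of $L^2$. By Gronwall's lemma (see \cite[Propositions 2.1 and A.7]{CFS}), the functions $Z^\theta$ are uniformly bounded, Lipschitz in $\xi$ and $\frac12$-H\"older in $t$, and they satisfy $\|Z^\theta-Z^\vartheta\|_\infty\le C\|\theta-\vartheta\|_2$. In particular, they form a relatively compact set. Assumption~\ref{ass:1} then gives $|h^{\nu,\theta}_t(\omega)|+|\nabla h^{\nu,\theta}_t(\omega)|\le C(1+|\omega|)$, as well as
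\begin{gather}
\big|(h_t^{\nu,\theta}-h_t^{\nu',\vartheta})(\omega)\big|+\big|\nabla(h_t^{\nu,\theta}-h_t^{\nu',\vartheta})(\omega)\big|\le C(1+|\omega|)\big(\|Z^\theta-Z^\vartheta\|_\infty+W_1(\nu,\nu')\big),\label{eq:h}\\
|J^\nu(\theta)-J(\theta)|+\|\nabla J^\nu(\theta)-\nabla J(\theta)\|_2\le C\,W_1(\nu,\mu_0).\label{eq:unif}
\end{gather}

For the linear estimates we also need analyticity, but still no regularity in time.

\begin{assum}\label{ass:2}
The loss $\ell$ is real-analytic. Every compact subset of $\R^d\times\R^m$ has a complex neighborhood to which the maps $\MF(t,\cdot,\cdot)$, for a.e.\ $t$, extend holomorphically with a common bound.
\end{assum}

In an AutoencODE, $[0,T]$ is divided into finitely many intervals. On each of them, the components in an active set $\mathcal A$ move with velocity $\sigma(W_{\mathcal A}x_{\mathcal A}+b_{\mathcal A})$, while the others are frozen. Both assumptions hold for the activations employed in \cite{CFS}, namely $\tanh$ and the smoothed Leaky ReLU $\alpha x+s^{-1}\log(1+e^{sx})$, together with the squared loss.

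\begin{lem}\label{lem:holo}
Under Assumption~\ref{ass:2}, the maps $J_\ell:L^\infty\to\R$ and $\nabla J_\ell:L^\infty\to L^\infty$ are analytic, and so is $\xi\mapsto\gamma(\xi,\theta)\in L^\infty$ for $\theta\in L^\infty$. Set $e^\nu:=\nabla J^\nu-\nabla J$. For every $M>0$ there is $C$ such that, if $\|\theta\|_\infty,\|\vartheta\|_\infty,|\omega|\le M$ and $\nu\in\MP(B)$, then
\begin{gather}
|\nabla h_t^{\nu,\theta}(\omega)-\nabla h_t^{\mu_0,\theta}(\omega)|\le C\,\MD(\nu)\quad\text{for a.e. }t,\label{eq:hD}\\
\|e^\nu(\theta)\|_\infty\le C\,\MD(\nu),\qquad\|e^\nu(\theta)-e^\nu(\vartheta)\|_\infty\le C\,\MD(\nu)\|\theta-\vartheta\|_\infty.\label{eq:e}
\end{gather}
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Regular extremals}
\begin{definition}
A control $\theta\in L^2$ is an \emph{extremal} of $J^\nu$ if
\begin{equation}\label{eq:pmp}
H_t^{\nu,\theta}(\omega)\ge H_t^{\nu,\theta}(\theta(t))+\kappa|\omega-\theta(t)|^2\qquad\text{for a.e. }t\text{ and all }\omega\in\R^m
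\end{equation}
holds with $\kappa=0$. It is a \emph{regular extremal} if \eqref{eq:pmp} holds with some $\kappa>0$.
\end{definition}

Thus the extremals are the solutions of the Pontryagin principle, and they are critical points. Regularity does not require $H_t^{\nu,\theta}$ to be convex. If $\MF$ is affine in $\omega$, every critical point is a regular extremal with $\kappa=\lambda$, including degenerate minimizers and saddle points.

\begin{lem}\label{lem:pmp}
Let $\kappa\ge0$. If $J^\nu(\vartheta)\ge J^\nu(\theta)+\kappa\|\vartheta-\theta\|_2^2$ for all $\vartheta$ near $\theta$ in $L^2$, then \eqref{eq:pmp} holds. In particular, every local minimizer is an extremal.
\end{lem}
\begin{proof}
Otherwise there are $\omega\in\mathbb Q^m$, $c>0$ and a set of positive measure on which $|\theta(t)|\le1/c$ and
\[
H^{\nu,\theta}_t(\omega)-H^{\nu,\theta}_t(\theta(t))\le\kappa|\omega-\theta(t)|^2-c.
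\]
Let $\vartheta$ equal $\omega$ on a subset of measure $s$, and $\theta$ elsewhere. Then $\|\vartheta-\theta\|_2=O(\sqrt s)$, and Lemma~\ref{lem:needle} gives $J^\nu(\vartheta)-J^\nu(\theta)-\kappa\|\vartheta-\theta\|_2^2\le-cs+O(s^2)$. This is negative for small $s$.
\end{proof}

The functional is analytic on $L^\infty$, whereas minimizers are compared in $L^2$. Regularity connects the two norms.

\begin{lem}\label{lem:norms}
Let Assumption~\ref{ass:2} hold, and let $\theta^*$ be a regular extremal of $J$ for the parameter $\lambda^*>0$. Then $\theta^*\in L^\infty$, and the following hold.
\begin{enumerate}
\item[$(i)$] There is $C$ such that, for all $\nu\in\MP(B)$ and $\lambda\ge\lambda^*/2$, every extremal $\theta$ of $J^\nu$ for the parameter $\lambda$ with $\|\theta-\theta^*\|_2\le1$ satisfies
\[
\|\theta-\theta^*\|_\infty\le C\big(\|\theta-\theta^*\|_2+|\lambda-\lambda^*|+\MD(\nu)\big).
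\]
\item[$(ii)$] The Hessian $D\nabla J(\theta^*):L^\infty\to L^\infty$ is Fredholm of index zero.
\end{enumerate}
\end{lem}
\begin{proof}
Taking $\omega=0$ in \eqref{eq:pmp} gives $\lambda|\theta(t)|^2\le C(2+|\theta(t)|)$. Hence $\theta^*$ and all the controls in $(i)$ are bounded by one constant $M$. Let $H_t^*$ and $H_t$ be the Hamiltonians of $(\lambda^*,\mu_0,\theta^*)$ and $(\lambda,\nu,\theta)$. Adding the two instances of \eqref{eq:pmp}, we get
\begin{align*}
\kappa|\theta(t)-\theta^*(t)|^2&\le(H^*_t-H_t)(\theta(t))-(H^*_t-H_t)(\theta^*(t))\\
&\le|\theta(t)-\theta^*(t)|\sup_{|\omega|\le M}|\nabla(H_t^*-H_t)(\omega)|.
\end{align*}
Now $(i)$ follows from \eqref{eq:h} with $\nu=\nu'=\mu_0$, and from \eqref{eq:hD}.

For $(ii)$, let $(\delta\Phi,\delta p)$ be the derivative of $Z^\theta$ at $\theta^*$ in the direction $v\in L^\infty$. Then
\[
\big(D\nabla J(\theta^*)v\big)(t)=\nabla^2H^*_t(\theta^*(t))\,v(t)+\int\big[\delta p_t\,\nabla_\omega\MF+p^{\theta^*}_t\,(\nabla_x\nabla_\omega\MF)\,\delta\Phi_t\big]^\top d\mu_0,
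\]
where the derivatives of $\MF$ are evaluated along the trajectory of $\theta^*$, and are bounded. The matrices $\nabla^2H_t^*(\theta^*(t))$ are bounded and at least $2\kappa\,\mathrm{Id}$, so the first term is an isomorphism of $L^\infty$. For $\|v\|_\infty\le1$, the functions $(\delta\Phi,\delta p)$ are uniformly bounded and Lipschitz in $\xi$, by Lemma~\ref{lem:complex} and Cauchy's estimates. They are uniformly Lipschitz in $t$ because they solve the linearized equations. By the Arzel\`a--Ascoli theorem, the second term is compact.
\end{proof}

\section{Mean-field Analysis}\label{sec:mf}
We first prove a gradient inequality that involves the population problem alone. We then apply it to the finite-sample problems.

\subsection{A gradient inequality for generic regularization}
We call a set or a map \emph{definable} if it is globally subanalytic. We use the following known facts.
\begin{enumerate}
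\item[(F1)] Restrictions of analytic functions to compact boxes are definable, and definability is preserved by first-order formulas. A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable function of one variable is analytic outside a finite set. See \cite{vdDM}.
\item[(F2)] \textit{Puiseux's theorem with parameters} \cite{Paw}. Let $I$ be an open interval and let $u:I\times(0,1)\to\R^n$ be bounded and definable. Then there are an open subinterval $I'$, an integer $q\ge1$ and $\delta>0$ such that $(\lambda,s)\mapsto u(\lambda,s^q)$ extends analytically from $I'\times(0,\delta)$ to $I'\times(-\delta,\delta)$.
\item[(F3)] \textit{The Bochnak--\L ojasiewicz inequality} \cite{BL}. If $g$ is analytic near $z^*\in\R^n$, then $|g(z)-g(z^*)|\le C|z-z^*|\,|\nabla g(z)|$ for $z$ near $z^*$.
\end{enumerate}
The next lemma is a form of the strict Thom condition \cite{Teissier,KP}. We prove it, by the classical argument, in the version that we need.

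\begin{lem}\label{lem:thom}
Let $g(\lambda,z)$ be analytic near the closure of a bounded open box $I\times\Omega\subset\R\times\R^n$. For all but finitely many $\lambda\in I$, the following holds. If $z^*\in\Omega$ and $\nabla_zg(\lambda,z^*)=0$, then there are $b\in\R^n$ and $C,r>0$ such that
\begin{equation}\label{eq:thom}
\big|\partial_\lambda g(\lambda,z)-\partial_\lambda g(\lambda,z^*)+b\cdot\nabla_zg(\lambda,z)\big|\le C|z-z^*|\,|\nabla_zg(\lambda,z)|
\end{equation}
for all $z\in\Omega$ with $|z-z^*|<r$.
\end{lem}
\begin{proof}
The critical pairs $(\lambda,z^*)$ for which no such $b,C,r$ exist form a definable set $S$. Suppose that its projection on the $\lambda$-axis is infinite. By (F1), on some open interval there is an analytic definable curve $\zeta$ with $(\lambda,\zeta(\lambda))\in S$. Put
\[
f(\lambda,u):=g(\lambda,\zeta(\lambda)+u)-g(\lambda,\zeta(\lambda)).
\]
Since $\nabla_zg(\lambda,\zeta(\lambda))=0$, the left-hand side of \eqref{eq:thom} with $z^*=\zeta(\lambda)$, $z=z^*+u$ and $b=\zeta'(\lambda)$ equals $|\partial_\lambda f(\lambda,u)|$. The inequality fails for $C=1/s$ and $r=s$. So we can select a definable map $u(\lambda,s)$, for $0<s<1$, such that
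\begin{equation}\label{eq:fail}
|u|<s,\qquad s\,|\partial_\lambda f(\lambda,u)|>|u|\,|\nabla_uf(\lambda,u)|.
\end{equation}
By (F2), after shrinking the interval, $U(\lambda,s):=u(\lambda,s^q)$ is analytic across $s=0$, and $U(\lambda,0)=0$. The analytic functions $Y:=\nabla_uf(\lambda,U)$ and $\chi:=f(\lambda,U)$ satisfy
\[
\chi(\lambda,0)=0,\qquad\partial_s\chi=Y\cdot\partial_sU,\qquad(\partial_\lambda f)(\lambda,U)=\partial_\lambda\chi-Y\cdot\partial_\lambda U.
\]
If $U$ or $Y$ vanishes identically, then so does $(\partial_\lambda f)(\lambda,U)$, contradicting \eqref{eq:fail}.

Otherwise, write $U=s^k\widetilde U$ and $Y=s^j\widetilde Y$, where $k\ge1$ and neither $\widetilde U(\cdot,0)$ nor $\widetilde Y(\cdot,0)$ vanishes identically. The first two identities show that $s^{j+k}$ divides $\chi$. It then divides $\partial_\lambda\chi$, and by the third identity it divides $(\partial_\lambda f)(\lambda,U)$. Fix $\lambda$ with $\widetilde U(\lambda,0)\ne0$ and $\widetilde Y(\lambda,0)\neq0$. Then \eqref{eq:fail} gives $Cs^{q+j+k}>cs^{j+k}$ for some $c>0$ and all small $s>0$, which is impossible.
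\end{proof}

We transfer this to infinite dimension. In the applications, $V$ is $L^\infty$ or a finite-dimensional subspace, $\langle\cdot,\cdot\rangle$ is the product of $L^2$, and $\mathcal L=J_\ell$.

\begin{proposition}[Gradient inequality for the risk]\label{prop:ineq}
Let $(V,\|\cdot\|)$ be a real Banach space with a continuous inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal L:V\to\R$ and $G:V\to V$ be analytic, with $D\mathcal L(\theta)v=\langle G(\theta),v\rangle$, and set $\MG(\lambda,\theta):=G(\theta)+2\lambda\theta$. Suppose that $\MG(\lambda_0,\theta_0)=0$ and that $A:=D_\theta\MG(\lambda_0,\theta_0)$ is Fredholm of index zero.

Then $(\lambda_0,\theta_0)$ has an open neighborhood $\mathcal O$ with the following property. For each zero $(\lambda,\theta^*)\in\mathcal O$ of $\MG$ with $\lambda\ne\lambda_0$, there are $C>0$ and a solution $a\in V$ of $D_\theta\MG(\lambda,\theta^*)a=-2\theta^*$ such that, for all $\theta$ near $\theta^*$,
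\begin{equation}\label{eq:ineq}
\big|\mathcal L(\theta)-\mathcal L(\theta^*)-\lambda\langle a,\MG(\lambda,\theta)\rangle\big|\le C\|\theta-\theta^*\|\,\|\MG(\lambda,\theta)\|.
\end{equation}
In particular, $|\mathcal L(\theta)-\mathcal L(\theta^*)|\le C'\|\MG(\lambda,\theta)\|$ near $\theta^*$.
\end{proposition}
\begin{proof}
\textit{Step 1: reduction.} Let $P$ be the orthogonal projection onto the finite-dimensional space $K:=\ker A$, and let $Q:=\mathrm{Id}-P$. Since $A$ is symmetric, $AV\subset QV$. Both spaces have codimension $\dim K$, so $A$ restricts to an automorphism of $QV$. By the analytic inverse function theorem, the map
\[
(\lambda,\theta)\mapsto\big(\lambda,\,P(\theta-\theta_0),\,Q\MG(\lambda,\theta)\big)
\]
is a bi-Lipschitz analytic diffeomorphism from a neighborhood $\mathcal O$ of $(\lambda_0,\theta_0)$ onto a product neighborhood $I\times\Omega\times\Omega'$ of $(\lambda_0,0,0)$ in $\R\times K\times QV$. We may take $I\times\Omega$ to be a box, with the inverse analytic near $\overline I\times\overline\Omega\times\{0\}$.

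Let $(\lambda,\Psi(\lambda,z))$ be the preimage of $(\lambda,z,0)$. For $(\lambda,\theta)\in\mathcal O$, put $z:=P(\theta-\theta_0)$ and $\bar\theta:=\Psi(\lambda,z)$. The Lipschitz continuity of the inverse and of $\MG$ gives
\begin{equation}\label{eq:proj}
\|\theta-\bar\theta\|+\|\MG(\lambda,\bar\theta)\|\le C\|\MG(\lambda,\theta)\|.
\end{equation}
Define $g(\lambda,z):=\mathcal L(\Psi)+\lambda\langle\Psi,\Psi\rangle$. Since $\MG(\lambda,\Psi)\in K$ and $P\Psi=z+P\theta_0$, the chain rule yields
\begin{equation}\label{eq:g}
\nabla_zg=\MG(\lambda,\Psi),\qquad\partial_\lambda g=\langle\Psi,\Psi\rangle,\qquad\mathcal L(\Psi)=g-\lambda\,\partial_\lambda g.
\end{equation}
We apply Lemma~\ref{lem:thom} to $g$. We then shrink $I$, and $\mathcal O$ with it, so that $I\setminus\{\lambda_0\}$ contains no exceptional value.

\textit{Step 2: the vector $a$.} Let $(\lambda,\theta^*)$ be as in the statement. Then $\theta^*=\Psi(\lambda,z^*)$ with $\nabla_zg(\lambda,z^*)=0$, so \eqref{eq:thom} holds for some $b\in K$. Its right-hand side is $O(|z-z^*|^2)$, and therefore $\partial_\lambda\nabla_zg+\nabla_z^2g\,b=0$ at $(\lambda,z^*)$. Put
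\[
a:=\partial_\lambda\Psi(\lambda,z^*)+D_z\Psi(\lambda,z^*)\,b.
\]
Then $Pa=b$. Differentiating the first identity of \eqref{eq:g} in the direction $(1,b)$ gives $2\theta^*+D_\theta\MG(\lambda,\theta^*)a=0$.

\textit{Step 3: the estimate.} Let $\phi(\theta)$ be the expression inside the absolute value in \eqref{eq:ineq}. Since $D_\theta\MG$ is symmetric, the gradient of $\phi$ at $\theta^*$ is $G(\theta^*)+2\lambda\theta^*=0$. Also $\|\bar\theta-\theta^*\|\le C|z-z^*|\le C\|\theta-\theta^*\|$. Hence \eqref{eq:proj} implies
\[
|\phi(\theta)-\phi(\bar\theta)|\le C\|\theta-\theta^*\|\,\|\theta-\bar\theta\|\le C\|\theta-\theta^*\|\,\|\MG(\lambda,\theta)\|.
\]
On the other hand, by \eqref{eq:g} and $Pa=b$,
\[
\phi(\bar\theta)=\big[g(\lambda,z)-g(\lambda,z^*)\big]-\lambda\big[\partial_\lambda g(\lambda,z)-\partial_\lambda g(\lambda,z^*)+b\cdot\nabla_zg(\lambda,z)\big].
\]
By (F3) and \eqref{eq:thom}, both brackets are bounded in absolute value by $C|z-z^*|\,|\nabla_zg(\lambda,z)|$. Since $\nabla_zg(\lambda,z)=\MG(\lambda,\bar\theta)$, another use of \eqref{eq:proj} proves \eqref{eq:ineq}.
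\end{proof}

\subsection{Finite particles approximation}
We can now prove the main result. The approximating measure $\nu$ is arbitrary, so the statement covers deterministic and dependent samples as well.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For every $\mu_0\in\MP(B)$ there is an at most countable set $E\subset(0,\infty)$ with the following property. Let $\lambda\in(0,\infty)\setminus E$, and let $\theta^*$ be any regular extremal of $J$. Then there are $r,C>0$ and an analytic function $\varphi$ on $B$ such that
\begin{equation}\label{eq:main1}
|J_\ell(\theta)-J_\ell(\theta^*)|\le C\,\MD(\nu)\le C\,W_1(\nu,\mu_0)
\end{equation}
and
\begin{equation}\label{eq:main2}
\Big|J_\ell(\theta)-J_\ell(\theta^*)-\int\varphi\,d(\nu-\mu_0)\Big|\le C\big(\|\theta-\theta^*\|_2+\MD(\nu)\big)\,\MD(\nu)
\end{equation}
for every $\nu\in\MP(B)$ and every extremal $\theta$ of $J^\nu$ with $\|\theta-\theta^*\|_2\le r$. In particular, both estimates hold for every local minimizer of $J^\nu$ in this ball.
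\end{thm}
\begin{proof}
Let $\Sigma$ be the set of pairs $(\lambda_0,\theta_0)$ such that $\theta_0$ is a regular extremal of $J$ for the parameter $\lambda_0>0$. By Lemmata~\ref{lem:holo} and~\ref{lem:norms}$(ii)$, Proposition~\ref{prop:ineq} applies with $V=L^\infty$ at each such pair, and provides a neighborhood $\mathcal O$. By Lemma~\ref{lem:norms}$(i)$ with $\nu=\mu_0$, the set $\mathcal O\cap\Sigma$ is also a neighborhood of that pair in $\Sigma$ for the topology of $\R\times L^2$. This topology has a countable base, so countably many of the sets $\mathcal O$ cover $\Sigma$. Let $E$ consist of the values $\lambda_0$ at their centers.

Fix $(\lambda,\theta^*)\in\Sigma$ with $\lambda\notin E$. Then \eqref{eq:ineq} holds on an $L^\infty$-neighborhood of $\theta^*$, for some $a\in L^\infty$. Define
\[
\varphi(\xi):=-\lambda\int_0^Ta(t)\cdot\gamma(\xi,\theta^*)(t)\,dt.
\]
Let $\theta$ be an extremal of $J^\nu$ with $\|\theta-\theta^*\|_2\le r\le1$. Lemma~\ref{lem:norms}$(i)$ gives $\|\theta-\theta^*\|_\infty\le C(\|\theta-\theta^*\|_2+\MD(\nu))$. We choose $r$ so small that \eqref{eq:ineq} applies to $\theta$ whenever $\MD(\nu)\le r$. Since $\nabla J^\nu(\theta)=0$, we have $\nabla J(\theta)=-e^\nu(\theta)$. In this case \eqref{eq:ineq} and \eqref{eq:e} yield
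\begin{align*}
J_\ell(\theta)-J_\ell(\theta^*)&=-\lambda\langle a,e^\nu(\theta)\rangle+O\big(\|\theta-\theta^*\|_\infty\,\MD(\nu)\big)\\
&=-\lambda\langle a,e^\nu(\theta^*)\rangle+O\big(\|\theta-\theta^*\|_\infty\,\MD(\nu)\big).
\end{align*}
The leading term equals $\int\varphi\,d(\nu-\mu_0)$, and it is $O(\MD(\nu))$. This proves both estimates when $\MD(\nu)\le r$. Their left-hand sides are bounded, so they also hold for $\MD(\nu)>r$ with a larger $C$.
\end{proof}

\begin{cor}\label{cor:clt}
Let $\lambda$, $\theta^*$, $r$ and $\varphi$ be as in Theorem~\ref{thm:main}, and let the $N$ samples be independent with law $\mu_0$. With probability at least $1-e^{-s}$, every local minimizer $\theta$ of $J^N$ with $\|\theta-\theta^*\|_2\le r$ satisfies
\[
|J_\ell(\theta)-J_\ell(\theta^*)|\le C\sqrt{(1+s)/N}.
\]
Moreover, let $\theta^N$ be random controls that converge to $\theta^*$ in probability in $L^2$, and that are extremals of $J^N$ with probability tending to one. Then
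\[
\sqrt N\,\big(J_\ell(\theta^N)-J_\ell(\theta^*)\big)\longrightarrow\mathcal N\big(0,\mathrm{Var}_{\mu_0}(\varphi)\big)\quad\text{in law}.
\]
\end{cor}
\begin{proof}
The first claim follows from \eqref{eq:main1} and \eqref{eq:iid}. By \eqref{eq:iid} again, $\sqrt N$ times the right-hand side of \eqref{eq:main2} tends to zero in probability. The central limit theorem for $\int\varphi\,d\mu_0^N$ gives the second claim.
\end{proof}

The existence of local minimizers of $J^N$ near $\theta^*$ is a hypothesis in \cite{CFS}. It is not obvious, because $J^N$ need not be weakly lower semicontinuous. Near a regular strict minimizer it can be proved.

\begin{proposition}\label{prop:exist}
Let Assumption~\ref{ass:2} hold, let $\lambda>0$, and let $\theta^*$ be a regular extremal and a strict local minimizer of $J$. For $\nu$ close enough to $\mu_0$, the functional $J^\nu$ has a local minimizer $\theta^\nu$, and these minimizers can be chosen so that $\|\theta^\nu-\theta^*\|_2\to0$ as $\nu\to\mu_0$.
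\end{proposition}
\begin{proof}
The set $\mathcal U:=\{\|\theta-\theta^*\|_\infty\le r\}$ is closed and convex in $L^2$. By Assumption~\ref{ass:2}, $\nabla^2H_t^{\nu,\theta}(\omega)$ is Lipschitz in $(\omega,\theta,\nu)$ on bounded sets, uniformly in $t$. Hence we can fix $r$ so small that two properties hold. First, $\theta^*$ is the only minimizer of $J$ on $\mathcal U$. Second, $\nabla^2H_t^{\nu,\theta}(\omega)\ge\kappa\,\mathrm{Id}$ whenever $|\omega-\theta^*(t)|\le r$, $\theta\in\mathcal U$ and $W_1(\nu,\mu_0)\le r$. We consider only such measures.

Suppose that $\nu_n\to\nu$, $\theta_n\in\mathcal U$, and $\langle\nabla J^{\nu_n}(\theta_n),\vartheta-\theta_n\rangle\ge-\eps_n$ for all $\vartheta\in\mathcal U$, where $\eps_n\to0$. Pass to a subsequence along which $Z^{\theta_n}$ converges uniformly. By the second property and \eqref{eq:h}, as $n,k\to\infty$,
\[
\eps_n+\eps_k\ge\big\langle\nabla J^{\nu_n}(\theta_n)-\nabla J^{\nu_k}(\theta_k),\theta_n-\theta_k\big\rangle\ge\kappa\|\theta_n-\theta_k\|_2^2-o(1).
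\]
So the subsequence converges in $L^2$. For fixed $\nu$, Ekeland's principle \cite{Eke} provides a minimizing sequence of this kind, and thus $J^\nu$ has a minimizer $\theta^\nu$ on $\mathcal U$. The same compactness, together with \eqref{eq:unif} and the first property, shows that $\theta^\nu\to\theta^*$ as $\nu\to\mu_0$.

It remains to compare $\theta^\nu$ with controls outside $\mathcal U$. Let $\|\theta-\theta^*\|_2\le\delta$ and $W_1(\nu,\mu_0)\le\delta$. Put $S:=\{t:|\theta(t)-\theta^*(t)|>r\}$, and let $\widetilde\theta\in\mathcal U$ equal $\theta^*$ on $S$ and $\theta$ elsewhere. On $S$ we have
\[
1+|\theta|+|\theta^*|\le C_r\min\big(|\theta-\theta^*|,|\theta-\theta^*|^2\big).
\]
Set $q:=\int_S|\theta-\theta^*|^2\,dt\le\delta^2$. Lemma~\ref{lem:needle} at $\widetilde\theta$, combined with \eqref{eq:h} and \eqref{eq:pmp}, gives
\[
J^\nu(\theta)-J^\nu(\widetilde\theta)\ge(\kappa-C\delta)q-Cq^2,
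\]
which is nonnegative for a small fixed $\delta$. Thus $J^\nu\ge J^\nu(\theta^\nu)$ on the $L^2$-ball of radius $\delta$ around $\theta^*$. For $\nu$ close to $\mu_0$, the control $\theta^\nu$ lies in the interior of this ball.
\end{proof}

\subsection{Control-affine and finite-depth networks}
In two settings the estimate needs no hypothesis on the minimizers and no localization.
\begin{enumerate}
\item[(A)] Assumption~\ref{ass:2} holds and $\MF$ is affine in $\omega$. An example is $\MF=W\sigma(x)+b$, with any pattern of active components.
\item[(B)] The network has finitely many layers. That is, the controls are constant on the intervals of a fixed grid $(t_j)$, and $\Phi^\theta_T$ is defined by $x_{j+1}=x_j+(t_{j+1}-t_j)\MF(t_j,x_j,\theta_j)$. The maps $\MF(t_j,\cdot,\cdot)$ and $\ell$ are analytic.
\end{enumerate}
The networks trained in \cite{CFS} are of type (B). In this setting gradients are taken in the finite-dimensional space of controls. The loss is analytic in $(\xi,\theta)$, so \eqref{eq:unif} and \eqref{eq:e} remain valid.

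\begin{thm}\label{thm:global}
In setting (A) or (B), let $\mu_0\in\MP(B)$ and let $\Lambda\subset(0,\infty)$ be a compact interval. Let $\rho>0$ satisfy $\rho^2\min\Lambda\ge\max_B\ell(\Phi^0_T(x),y)$. For all but finitely many $\lambda\in\Lambda$, there is $C$ such that the following hold for every $\nu\in\MP(B)$.
\begin{enumerate}
\item[$(i)$] The set $\mathcal V:=\{J_\ell(\theta^*):\nabla J(\theta^*)=0,\ \|\theta^*\|_2\le\rho\}$ is finite and nonempty, and
\[
\mathrm{dist}\big(J_\ell(\theta),\mathcal V\big)\le C\big(\|\nabla J^\nu(\theta)\|_2+\MD(\nu)\big)\qquad\text{whenever }\|\theta\|_2\le\rho.
\]
\item[$(ii)$] The functionals $J$ and $J^\nu$ have global minimizers. Any global minimizers $\theta^*$ of $J$ and $\theta$ of $J^\nu$ satisfy $|J_\ell(\theta)-J_\ell(\theta^*)|\le C\,\MD(\nu)$.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{Step 1: compactness.} Let $G^\nu:=\nabla J^\nu_\ell$, viewed as a map into $L^\infty$. On $L^2$-bounded sets it is bounded and Lipschitz, uniformly in $\nu$, and it has relatively compact image. This is clear in (B). In (A) it follows from \eqref{eq:h}, because $G^\nu(\theta)(t)=\nabla h_t^{\nu,\theta}(0)$.

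Since $2\lambda\theta=\nabla J^\nu(\theta)-G^\nu(\theta)$, a bounded sequence along which $\nabla J^\nu\to0$ has a convergent subsequence. By Ekeland's principle, $J^\nu$ therefore has global minimizers. Comparison with the zero control shows that their norm is at most $\rho$. The same identity shows that the critical pairs $(\lambda,\theta^*)$ of $J$ with $\lambda\in\Lambda$ and $\|\theta^*\|_2\le\rho$ form a compact set $\Sigma\subset\R\times L^\infty$.

\textit{Step 2: the exceptional set.} Proposition~\ref{prop:ineq} applies at each point of $\Sigma$, by Lemma~\ref{lem:norms}$(ii)$ in (A) and trivially in (B). Cover $\Sigma$ by finitely many of the resulting neighborhoods $\mathcal O_i$, and discard the values of $\lambda$ at their centers. For every remaining $(\lambda,\theta^*)\in\Sigma$,
\begin{equation}\label{eq:one}
|J_\ell(\theta)-J_\ell(\theta^*)|\le C\|\nabla J(\theta)\|_\infty\quad\text{for }\theta\text{ near }\theta^*\text{ in }L^\infty.
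\end{equation}
So $J_\ell$ is locally constant on the compact set of critical points in the ball, and $\mathcal V$ is finite.

Let $g_i$ be the reduced function associated with $\mathcal O_i$ in the proof of Proposition~\ref{prop:ineq}, defined on the box $I_i\times\Omega_i$. Every value of $g_i(\lambda,\cdot)$ is a value of $J$, and every global minimizer lies in one of the charts. Hence, for $\lambda\in\Lambda$,
\[
v(\lambda):=\min J=\min\{g_i(\lambda,z):(\lambda,z)\in I_i\times\Omega_i\text{ for some }i\}.
\]
By (F1), $v$ is differentiable outside a finite set. We discard this set too, along with the endpoints of $\Lambda$. If $\theta^*$ is a global minimizer at a remaining $\lambda$, the affine function $\lambda'\mapsto J_\ell(\theta^*)+\lambda'\|\theta^*\|_2^2$ touches $v$ from above at $\lambda$. Thus $\|\theta^*\|_2^2=v'(\lambda)$, and all global minimizers have the same risk $v(\lambda)-\lambda v'(\lambda)$.

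\textit{Step 3: the estimates.} Given $\nu$ and $\|\theta\|_2\le\rho$, put $\eps:=\|\nabla J^\nu(\theta)\|_2+\MD(\nu)$. In (B), let $\widehat\theta:=\theta$. In (A), let $\widehat\theta:=-G^\nu(\theta)/(2\lambda)$, so that
\[
\theta-\widehat\theta=\frac{\nabla J^\nu(\theta)}{2\lambda},\qquad\nabla J^\nu(\widehat\theta)=G^\nu(\widehat\theta)-G^\nu(\theta).
\]
In both cases $\widehat\theta$ is uniformly bounded in $L^\infty$. Step 1 and \eqref{eq:e} give $\|\theta-\widehat\theta\|_2+\|\nabla J(\widehat\theta)\|_\infty\le C\eps$.

Consider a sequence $(\nu_n,\theta_n)$ with $\eps_n\to0$. Since $2\lambda\widehat\theta_n=\nabla J(\widehat\theta_n)-G^{\mu_0}(\widehat\theta_n)$, a subsequence of $\widehat\theta_n$ converges in $L^\infty$ to some $\bar\theta$ with $(\lambda,\bar\theta)\in\Sigma$. By \eqref{eq:one} and the Lipschitz continuity of $J_\ell$, along this subsequence we eventually have
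\begin{equation}\label{eq:seq}
|J_\ell(\theta_n)-J_\ell(\bar\theta)|\le C\eps_n.
\end{equation}
If $(i)$ failed, there would be a sequence with $\mathrm{dist}(J_\ell(\theta_n),\mathcal V)>n\eps_n$. The left-hand side is bounded, so $\eps_n\to0$, and \eqref{eq:seq} is a contradiction. The same argument proves $(ii)$: if $\theta_n$ minimizes $J^{\nu_n}$, then $\bar\theta$ minimizes $J$ by \eqref{eq:unif}, and $J_\ell(\bar\theta)=J_\ell(\theta^*)$ by Step 2.
\end{proof}

\begin{rmk}
Part $(i)$ applies to any training algorithm with bounded output. Suppose that the samples are independent, and that training stops when $\|\nabla J^N\|_2\le N^{-1/2}$. Then, with high probability, the risk of the output is within $O(N^{-1/2})$ of one of finitely many deterministic values.
\end{rmk}

\subsection{Non-analytic regime}
We now drop both analyticity and regularity. The argument uses the concavity of the optimal value in $\lambda$, in the spirit of Struwe's monotonicity trick \cite{Struwe}.

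\begin{thm}\label{thm:ae}
Let only Assumption~\ref{ass:1} hold, and let $\mu_0\in\MP(B)$.
\begin{enumerate}
\item[$(i)$] Let $\Gamma\subset\{\|\theta\|_2\le\rho\}$ be nonempty and let $\eta>0$. For every $\lambda>0$ outside a set of measure at most $\eta$, there is a number $\mathcal R$ such that
\[
|J_\ell(\theta)-\mathcal R|\le\Delta+4\lambda\rho\sqrt{\Delta/\eta},\qquad\Delta:=\eps+C\,W_1(\nu,\mu_0),
\]
whenever $\nu\in\MP(B)$, $\theta\in\Gamma$ and $J^\nu(\theta)\le\inf_\Gamma J^\nu+\eps$. Here $C$ is independent of $\lambda$ and $\eta$. If $\theta^*$ minimizes $J$ on $\Gamma$, then $\mathcal R=J_\ell(\theta^*)$.
\item[$(ii)$] For a.e.\ $\lambda>0$ and every local minimizer $\theta^*$ of $J$, there are $r,C>0$ such that
\[
|J_\ell(\theta)-J_\ell(\theta^*)|\le C\sqrt{\|\theta-\theta^*\|_2\,W_1(\nu,\mu_0)}
\]
whenever $\nu\in\MP(B)$, $\|\theta-\theta^*\|_2\le r$ and $J^\nu(\theta)\le J^\nu(\theta^*)$.
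\end{enumerate}
\end{thm}
\begin{proof}
The function $v(\lambda):=\inf_{\theta\in\Gamma}(J_\ell(\theta)+\lambda\|\theta\|_2^2)$ is concave on $\R$, with slopes in $[0,\rho^2]$. So $\mathfrak m:=-v''$ is a positive measure of mass at most $\rho^2$. Put $\alpha:=3\rho^2/\eta$. By the Hardy--Littlewood maximal inequality, all $\lambda$ outside a set of measure at most $\eta$ satisfy $\mathfrak m([\lambda-s,\lambda+s])\le2\alpha s$ for every $s>0$. At such a point $v$ is differentiable, and for all $s\in\R$ and $\theta\in\Gamma$,
\[
v(\lambda)+sv'(\lambda)-\alpha s^2\le v(\lambda+s)\le J(\theta)+s\|\theta\|_2^2.
\]
Optimizing in $s$ gives $(\|\theta\|_2^2-v'(\lambda))^2\le4\alpha(J(\theta)-v(\lambda))$. With $\mathcal R:=v(\lambda)-\lambda v'(\lambda)$, we obtain
\begin{equation}\label{eq:sqrt}
|J_\ell(\theta)-\mathcal R|\le J(\theta)-v(\lambda)+4\lambda\rho\sqrt{(J(\theta)-v(\lambda))/\eta}\qquad\text{for all }\theta\in\Gamma.
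\end{equation}
For the controls in $(i)$, \eqref{eq:unif} gives $J(\theta)-v(\lambda)\le\Delta$. This proves $(i)$.

For $(ii)$, let $\Gamma$ range over a countable base of balls of $L^2$. For a.e.\ $\lambda$, \eqref{eq:sqrt} holds on each of these balls with some $\eta>0$. A local minimizer $\theta^*$ minimizes $J$ on one such ball that contains it. For $\theta$ in this ball with $J^\nu(\theta)\le J^\nu(\theta^*)$, \eqref{eq:unif} gives
\[
J(\theta)-J(\theta^*)\le(J-J^\nu)(\theta)-(J-J^\nu)(\theta^*)\le C\|\theta-\theta^*\|_2\,W_1(\nu,\mu_0).
\]
The right-hand side is bounded, so inserting this estimate into \eqref{eq:sqrt} proves $(ii)$.
\end{proof}

\subsection{Convex regime and previous results}
Under the hypotheses of \eqref{eq:old}, the functional $J$ is $\eta$-strongly convex near $\theta^*$, being a limit of such functionals. By Lemma~\ref{lem:pmp}, $\theta^*$ is then a regular extremal with $\kappa=\eta/2$. Hence the condition that Theorem~\ref{thm:main} places on $\theta^*$ is implied by that of \cite{CFS}, and the examples below show that it is strictly weaker.

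In the convex regime, the linear bound requires neither analyticity nor an exceptional set. The classical argument by strong monotonicity gives
\[
\eta\|\theta^N-\theta^*\|_2\le\|\nabla J^N(\theta^*)\|_2\le C\,W_1(\mu_0^N,\mu_0),
\]
and $J_\ell$ is locally Lipschitz. The content of Theorem~\ref{thm:main} is that the risk retains this rate when the controls lose it.

\begin{rmk}
The constants in Theorems~\ref{thm:main} and~\ref{thm:global} are not explicit, and they may blow up as $\lambda$ approaches an exceptional value. For continuous-time fields that are nonlinear in the control, we do not know whether the linear rate holds without the regularity of $\theta^*$. In that case our result is the square-root bound of Theorem~\ref{thm:ae}.
\end{rmk}

\section{Examples}\label{sec:ex}
In all the examples $T=1$ and the field is affine in the control, so every critical point is regular.

\subsection*{Degeneracy for all small $\lambda$}
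Let $d=3$, $\MF=Wx$ and $\ell(x,y)=|x-y|^2$. Suppose that $y=-x$ under $\mu_0$ and that $\int xx^\top d\mu_0=\mathrm{Id}$. Then $J_\ell(W)=|\Phi_1^W+\mathrm{Id}|^2$ in the Frobenius norm, and $J$ is invariant under conjugation by the connected group $SO(3)$. An isolated minimizer is fixed by this action, so it has the form $w(t)\,\mathrm{Id}$ and its cost exceeds $3$.

On the other hand, a constant control of squared norm $2\pi^2+1<21$ generates the flow $\mathrm{diag}(-1,-1,e^{-1})$, whose risk is below $2$. Therefore, for $\lambda\le1/21$, no global minimizer is isolated, and \eqref{eq:old} applies to none of them. Theorems~\ref{thm:main} and~\ref{thm:global} do apply.

\subsection*{Optimality of the linear rate}
From now on $d=m=2$, $\MF=\omega$, $\mu_0=\delta_{(0,0)}$ and $\nu=\delta_{(0,y)}$. Then $W_1(\nu,\mu_0)=|y|$, and $\MD(\nu)$ is comparable to $|y|$ for small $y$. By Jensen's inequality, the global minimizers of $J^\nu$ are the constant controls $z\in\R^2$ that minimize $\ell(z,y)+\lambda|z|^2$. For an integer $k\ge2$, let
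\[
\ell(z,y)=(|z|^2-1-y_1)^2+z_2^{2k}-y_2z_2+y_2^2+1.
\]
For every $\lambda\in(0,2)$, the control $\theta^*=(\sqrt{1-\lambda/2},0)$ is a degenerate global minimizer. If $y=(\eps,\eps)$ with $\eps>0$ small, the minimizer $z$ of $J^\nu$ with $z_1>0$ has $|z|^2=1+\eps-\lambda/2$ and $z_2=(\eps/(2k))^{1/(2k-1)}$. Hence
\[
\|z-\theta^*\|_2\asymp\eps^{1/(2k-1)},\qquad J_\ell(z)-J_\ell(\theta^*)=-\lambda\eps+\frac{\eps z_2}{2k}+\eps^2.
\]
The controls converge with an exponent as small as we wish, while the risk converges linearly. Both \eqref{eq:main1} and the remainder in \eqref{eq:main2} are attained up to constants.

For $\lambda=2$ and $y=(0,\eps)$, we have $\theta^*=0$, and $J^\nu(z)=|z|^4+z_2^{2k}-\eps z_2$ up to an additive constant. The minimizer satisfies $|z|\asymp\eps^{1/3}$, so $|J_\ell(z)-J_\ell(\theta^*)|\asymp\eps^{2/3}$. Thus the exceptional set cannot be removed.

\subsection*{Optimality of the square root}
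In the same setting, we show that analyticity cannot be dropped from Theorem~\ref{thm:main}, and that the rate $o(\sqrt{W_1})$ given by Theorem~\ref{thm:ae}$(ii)$ is the best possible.

\begin{proposition}\label{prop:sharp}
Let $\psi$ be a positive function with $\psi(\eps)\to0$ as $\eps\to0$. There are a loss satisfying Assumption~\ref{ass:1} and Dirac masses $\nu_j$, with $\eps_j:=W_1(\nu_j,\mu_0)\to0$, such that the following holds for a.e.\ $\lambda\in(0,2)$. The functionals $J^{\nu_j}$ have global minimizers $\theta^j$ that converge to a global minimizer $\theta^*$ of $J$, and
\[
\limsup_{j\to\infty}\frac{|J_\ell(\theta^j)-J_\ell(\theta^*)|}{\psi(\eps_j)\sqrt{\eps_j}}=\infty.
\]
\end{proposition}
\begin{proof}
Choose $\eps_i\in(0,1]$ with $\eps_{i+1}\le100^{-i}\eps_i$ and $\psi(\eps_i)\le10^{-i}$. Put $\beta_i(u):=2^{-i}(|u|-2^{-i})_+^2$ and
\[
w(s,u):=\sum_{i\ge1}\eps_i\,\beta_i(u)\Big(2+\sin\frac s{\sqrt{\eps_i}}\Big),\qquad\ell(z,y):=(|z|^2-1)^2+w(|z|^2,z_2)-y_2z_2+y_2^2+1.
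\]
On bounded sets, the $i$-th term of $w$ has $C^{1,1}$-norm $O(2^{-i})$. Since also $\ell\ge0$, Assumption~\ref{ass:1} holds. Note that $w\ge0$, with equality exactly when $u=0$.

Let $\nu_j$ correspond to $y=(0,\eps_j)$. Write $s=|z|^2$, $u=z_2$ and $s_\lambda=1-\lambda/2$. Then $\theta^*=(\sqrt{s_\lambda},0)$ minimizes $J$ and, up to an additive constant,
\[
J^{\nu_j}(z)=(s-s_\lambda)^2+w(s,u)-\eps_ju,\qquad s\ge u^2.
\]
Let $\theta^j$ be a minimizer with $z_1\ge0$, and let $(s_j,u_j)$ be its coordinates. For large $j$ we compare it with $(s_\lambda,2^{1-j})$, where $w\le3\eps_j8^{1-j}$. The displayed minimum is thus at most $-\frac32\eps_j2^{-j}$, whence
\[
u_j\ge\tfrac32\,2^{-j},\qquad(s_j-s_\lambda)^2+w(s_j,u_j)\le\eps_ju_j.
\]
Since $u_j^2\le s_j$, the sequence $(s_j,u_j)$ is bounded. So $s_j\to s_\lambda$ and $w(s_j,u_j)\to0$, which forces $u_j\to0$. Consequently $\theta^j\to\theta^*$, $s_j-s_\lambda=o(\sqrt{\eps_j})$, and the constraint $s\ge u^2$ is eventually inactive. Stationarity in $s$ reads
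\[
2(s_j-s_\lambda)=-\sum_{i\ge1}\sqrt{\eps_i}\,\beta_i(u_j)\cos\frac{s_j}{\sqrt{\eps_i}}.
\]
The terms with $i<j$ contribute at most $w(s_j,u_j)/\sqrt{\eps_{j-1}}\le10^{1-j}\sqrt{\eps_j}$ in absolute value. Those with $i>j$ contribute at most $\sqrt{\eps_{j+1}}\le10^{-j}\sqrt{\eps_j}$. In the remaining term, $\beta_j(u_j)\ge8^{-j}/4$ and $\cos(s_j/\sqrt{\eps_j})=\cos(s_\lambda/\sqrt{\eps_j})+o(1)$.

Let $S$ be the set of $\lambda\in(0,2)$ for which $\cos(s_\lambda/\sqrt{\eps_j})\to0$. The integral of $\cos^2(s_\lambda/\sqrt{\eps_j})$ over $S$ tends to $0$ by dominated convergence, and to $|S|/2$ by the Riemann--Lebesgue lemma. So $S$ is null. For $\lambda\notin S$, there is $c>0$ such that $|s_j-s_\lambda|\ge c\,8^{-j}\sqrt{\eps_j}$ for infinitely many $j$. Finally,
\[
J_\ell(\theta^j)-J_\ell(\theta^*)=-\lambda(s_j-s_\lambda)+(s_j-s_\lambda)^2+w(s_j,u_j)=-\lambda(s_j-s_\lambda)+O(10^{-j}\sqrt{\eps_j}).
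\]
The claim follows from $\psi(\eps_j)\le10^{-j}$.
\end{proof}

\appendix
\section{Appendix}
The first lemma is the classical expansion behind the Pontryagin principle.

\begin{lem}[Expansion of the cost]\label{lem:needle}
For $\theta,\vartheta$ in a bounded subset of $L^2$ and $\nu\in\MP(B)$,
\[
\Big|J^\nu(\vartheta)-J^\nu(\theta)-\int_0^T\big[H_t^{\nu,\theta}(\vartheta(t))-H_t^{\nu,\theta}(\theta(t))\big]\,dt\Big|\le C\varrho^2,\qquad\varrho:=\int_0^T(1+|\theta|+|\vartheta|)\,|\vartheta-\theta|\,dt.
\]
\end{lem}
\begin{proof}
Fix $\xi\in B$, and write $X=\Phi^\theta_t(x)$, $X+Y=\Phi_t^\vartheta(x)$ and $p=p_t^\theta(\xi)$. Gronwall's lemma gives $|Y|\le C\varrho$. Omitting the argument $t$, the co-state equation yields
\begin{align*}
\frac d{dt}(pY)={}&p\big[\MF(X,\vartheta)-\MF(X,\theta)\big]+p\big[\MF(X+Y,\vartheta)-\MF(X,\vartheta)-\nabla_x\MF(X,\vartheta)Y\big]\\
&+p\big[\nabla_x\MF(X,\vartheta)-\nabla_x\MF(X,\theta)\big]Y.
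\end{align*}
By Assumption~\ref{ass:1}, the second term is bounded by $C(1+|\vartheta|^2)\varrho^2$, and the third by $C(1+|\theta|+|\vartheta|)|\vartheta-\theta|\varrho$. Both have integral $O(\varrho^2)$. Moreover, $Y_0=0$ and $\ell(X_T+Y_T,y)-\ell(X_T,y)=p_TY_T+O(\varrho^2)$. We integrate in $t$ and against $\nu$, and add the difference of the penalties.
\end{proof}

\begin{lem}[Holomorphic dependence]\label{lem:complex}
Under Assumption~\ref{ass:2}, for every $M>0$ there is $\delta>0$ such that $(\xi,\theta)\mapsto Z^\theta(\cdot,\xi)\in C([0,T])$ extends to a bounded holomorphic map on the $\delta$-neighborhood of $B\times\{\|\theta\|_\infty\le M\}$ in $\mathbb C^{2d}\times L^\infty([0,T],\mathbb C^m)$.
\end{lem}
\begin{proof}
The real states and control values stay in a compact set. On a complex neighborhood of this set, Cauchy's estimates bound the derivatives of $\MF$ uniformly in $t$. By Gronwall's lemma, if $(\xi,\theta)$ is within a small distance $\delta$ of a real pair, then the complex state equation has a unique solution, which stays within $C\delta$ of the real one.

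The same estimates show that $(X,\theta)\mapsto\MF(\cdot,X(\cdot),\theta(\cdot))$ is holomorphic near these solutions, as a map from $C([0,T])\times L^\infty$ to $L^\infty$. This also holds with $\nabla_x\MF$ or $\nabla_\omega\MF$ in place of $\MF$. The linearization in $X$ of the equation $X_t=x+\int_0^t\MF(s,X_s,\theta(s))\,ds$ is the identity minus a Volterra operator, and so it is invertible. The implicit function theorem shows that $X$ depends holomorphically on $(\xi,\theta)$. The co-state solves a linear equation whose coefficients and terminal datum are bounded and holomorphic in $(\xi,\theta)$, so the same argument applies to it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holo}]
By Lemma~\ref{lem:complex} and its proof, $\ell(\Phi^\theta_T(x),y)$ and $\gamma(\xi,\theta)\in L^\infty$ are bounded and holomorphic in $(\xi,\theta)$ on a neighborhood of the same form. Integration against $\mu_0$ gives the analyticity of $J_\ell$ and $\nabla J_\ell$. The three estimates follow by applying \eqref{eq:test} to the following functions of $\xi$:
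\[
p^\theta_t(\xi)\,\nabla_\omega\MF(t,\Phi_t^\theta(x),\omega),\qquad\gamma(\xi,\theta),\qquad\gamma(\xi,\theta)-\gamma(\xi,\vartheta).
\]
On a fixed complex neighborhood of $B$, the first two are uniformly bounded. The third is bounded there by $C\|\theta-\vartheta\|_\infty$, by Cauchy's estimates in $\theta$.
\end{proof}

\end{document}
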